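# Weighted MMD Quantisation of Log-Concave Targets Needs No Overparameterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a distribution on the real line by $N$ freely weighted particles under the maximum mean discrepancy (MMD). For every log-concave target, every bandwidth and every $N$, we prove that the objective has exactly one stationary point with distinct particles, up to relabelling. This point is the global minimum and the only local minimum. The result holds for the Gaussian kernel, for the other translation-invariant extended totally positive kernels, and for Matérn kernels of smoothness $3/2,5/2,\dots$. Optimal Bayesian quadrature rules are therefore unique in all these cases. A converse shows that log-concavity is necessary if the conclusion is to survive exponential tilting. For the Gaussian kernel, we also prove global convergence of two algorithms. One is an $N$-particle version of mean shift, whose rate for strongly log-concave targets is independent of $N$. The other is the unweighted particle flow with nonnegative weights, for which we exclude escape to infinity.

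## 1 Introduction

Given a distribution $P^*$ and a kernel $k$, weighted MMD quantisation minimises

$$
\bar F(\boldsymbol x)=\min_{\mathbf w\in\mathbb R^N}\mathrm{MMD}^2\Big(\sum_{i=1}^N w_i\delta_{x_i},P^*\Big) \tag{1}
$$

over the locations $\boldsymbol x$ (Belhadji et al., 2026). The same function is the squared worst-case error of kernel quadrature and the posterior variance of Bayesian quadrature. It is nonconvex, so a rule computed by local search usually comes without any guarantee of optimality.

Logarajah, Knoblauch and Sharrock (2026), henceforth LKS, showed that overparameterisation helps on the line. For the Gaussian kernel and a target whose support has diameter $D$, all local minima have MMD below $\varepsilon$ once $N>N_\varepsilon(D)$. For a target with at most $N$ atoms, all local minima are exact.

In practice, $N$ is usually a fixed budget, and the target has a density, often with unbounded support. This raises a stronger question:

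> *For which targets is every local minimum globally optimal, whatever the number of particles and the bandwidth, and can the optimum be found from any starting point?*

For classical scalar quantisation, the fundamental sufficient condition is log-concavity (Fleischer, 1964; Trushkin, 1982; Kieffer, 1983). There, each particle interacts only with its two neighbours. In (1), all particles interact through the inverse of a kernel matrix, and the optimal weights may have either sign. We show that the same condition nevertheless suffices (Table 1).

| Result | Target | Kernel | Guarantee, for every $N$ |
|---|---|---|---|
| Theorem 4 | Log-concave | ETP or Matérn | Unique stationary point with distinct particles |
| Theorem 5 | Log-concave | ETP | A fixed-point iteration converges globally to it |
| Theorem 6 | Continuous, compactly supported density that is not log-concave | Gaussian | Some tilt and bandwidth give a spurious local minimum |
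| Theorem 7 | Mild tail condition | Gaussian | The particle flow recovers the target, or avoids both escape and collision |

*Table 1. Main results. ETP stands for extended totally positive.*

Our contributions are as follows.

1. We determine all stationary points of (1) for log-concave targets, which include Gaussian, uniform, exponential, Laplace and logistic distributions. To our knowledge, uniqueness for all $N$ and all bandwidths is new even when both the kernel and the target are Gaussian.
2. We prove the comparison principle behind this result. Stationary points are fixed points of a Gaussian quadrature map, which is monotone in both the particle locations and the target.
3. We obtain global convergence guarantees. In particular, for nonnegative weights we settle the problem of escaping particles raised by LKS.

## 2 Related work

The optimal placement of nodes in kernel quadrature goes back at least to Larkin (1970). O'Hagan (1991) studied the Gaussian kernel with a Gaussian target. For totally positive kernels on an interval, existence of optimal rules and positivity of their weights are classical (Barrar et al., 1974; see Karvonen et al., 2019). Uniqueness is harder. For example, the flat-limit theorem of Karvonen and Särkkä (2020, Thm. 3.4) assumes it at every bandwidth. Theorem 4 verifies that hypothesis for log-concave targets.

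The closest uniqueness results come from approximation theory. Bojanov (1981) treats Sobolev classes with Lebesgue measure on an interval. Braess and Dyn (1986) use degree theory to prove uniqueness of generalised monosplines under additional structural conditions, and their results may overlap with ours for particular compactly supported targets. Barrow et al. (1978) prove that the best piecewise linear $L^2$ approximation with free knots is unique when the second derivative is log-concave. Our Matérn result is an analogue of their theorem for exponential splines of arbitrary order on the line.

Several ingredients are borrowed. The maximum principle at stationary points and the instability of collisions are from LKS (Props. 1–3). Our comparison principle extends Markov's monotonicity theorem for zeros of orthogonal polynomials (Szegő, 1975, §6.12). We use it in the manner of the sliding method (Berestycki and Nirenberg, 1991). Our iteration is a kernel counterpart of Lloyd's algorithm and of the iterative rational Krylov algorithm (Gugercin et al., 2008).

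## 3 Problem setup

Let $k(x,y)=\kappa(x-y)$ be a positive definite kernel on $\mathbb R$, with $\kappa$ vanishing at infinity. We consider two classes, each with arbitrary bandwidth.

- **(E)** $k$ is smooth and ETP (see App. A). The main example is the Gaussian kernel $\kappa(t)=e^{-t^2/(2\sigma^2)}$.
- **(M)** $k$ is a Matérn kernel of smoothness $m-\frac12$ for an integer $m\ge2$. After rescaling, $\hat\kappa(\omega)\propto(1+\omega^2)^{-m}$.

A *log-concave target* is a distribution with a log-concave Lebesgue density. A *rule* is a finitely supported signed measure $P$. Write $\|\rho\|^2=\iint k\,d\rho\,d\rho$, and define

$$
F(P)=\|P-P^*\|^2,\qquad V=\kappa*P^*,\qquad \Delta=\kappa*P-V.
$$

As in LKS, a configuration $\boldsymbol x$ is *stationary* if, for an optimal weight vector,

$$
\Delta(x_i)=0,\qquad w_i\Delta'(x_i)=0,\qquad i=1,\dots,N. \tag{2}
$$

For distinct particles, this means $\nabla\bar F(\boldsymbol x)=0$. Every local minimum is stationary, as one sees by merging coincident particles.

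Let $\mathcal C_N=\{x_1\le\dots\le x_N\}$. Inequalities between vectors are coordinatewise, and $\boldsymbol x+t$ adds $t$ to every coordinate. For distinct particles, put

$$
S_{\boldsymbol x}=\operatorname{span}\{k(\cdot,x_i),\ \partial_2k(\cdot,x_i):1\le i\le N\}.
$$

In class (E) we also allow repetitions: a location repeated $r$ times contributes the derivatives of orders $0,\dots,2r-1$.

A rule is *exact* on $S_{\boldsymbol x}$ if $\int h\,dP=\int h\,dP^*$ for all $h\in S_{\boldsymbol x}$. A nonzero rule with atoms $\boldsymbol a$ is *stationary* if it is exact on $S_{\boldsymbol a}$. By (2), and since $V>0$, every stationary configuration represents a stationary rule.

## 4 Relaxed variant

We begin with the unconstrained weights of (1). Proofs not given in the main text are in App. B.

### 4.1 Structural properties of stationary points

In this subsection, $k$ is of class (E). The particles play two roles in (2): they carry the rule, and they determine the space on which it is exact. We separate these roles.

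**Proposition 1.**

*(a) Suppose $P^*$ has more than $N$ support points, and let $\boldsymbol x\in\mathcal C_N$. Exactly one rule with at most $N$ atoms is exact on $S_{\boldsymbol x}$. It has $N$ atoms and positive weights.*

*(b) For any target, suppose a rule $P\ne P^*$ with $n$ atoms is exact on $S_{\boldsymbol x}$, where $\boldsymbol x\in\mathcal C_n$. Then $\Delta=0$ at the entries of $\boldsymbol x$, $\Delta<0$ elsewhere, and $\Delta''<0$ at each unrepeated entry. Moreover, $P^*$ has mass strictly on each side of every atom of $P$.*

We call the rule in (a) the *Gauss rule* $G_{\boldsymbol x}$, and denote its ordered atoms by $T(\boldsymbol x)$, or by $T_{P^*}(\boldsymbol x)$. Stationary rules with $N$ atoms correspond exactly to fixed points of $T$. For the Gaussian kernel and $N=1$, $T$ is the mean shift map.

**Proposition 2.** *In the setting of Prop. 1(a), every rule $Q$ supported on the entries of $\boldsymbol x$ satisfies*

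$$
F(Q)\ge F(G_{\boldsymbol x})+\|Q-G_{\boldsymbol x}\|^2.
$$

*In particular, $\bar F(T(\boldsymbol x))\le\bar F(\boldsymbol x)$.*

*Proof.* Let $\Delta$ be the witness of $G_{\boldsymbol x}$. The left side minus the right side equals $2\int\Delta\,d(Q-G_{\boldsymbol x})$. This is nonnegative because $\Delta$ vanishes on the support of $Q$, $\Delta\le0$ and $G_{\boldsymbol x}\ge0$. ∎

The main ingredient is a comparison principle. For distributions $\mu,\tilde\mu$ with densities $p,\tilde p$, write $\mu\preceq\tilde\mu$ if

$$
\tilde p(z)\,p(y)\ge\tilde p(y)\,p(z)\qquad\text{whenever }y<z.
$$

This is the likelihood ratio order.

**Proposition 3.** *If $\boldsymbol x\le\tilde{\boldsymbol x}$ in $\mathcal C_N$ and $\mu\preceq\tilde\mu$, then $T_\mu(\boldsymbol x)\le T_{\tilde\mu}(\tilde{\boldsymbol x})$. If also $\mu\ne\tilde\mu$, the inequality is strict in every coordinate.*

*Proof sketch.* Suppose the $i$th atoms are in the wrong order. We construct one function in $S_{\boldsymbol x}$ and one in $S_{\tilde{\boldsymbol x}}$, with the same zeros and a single sign change. Their double zeros are the first $i-1$ atoms of one rule and the last $N-i$ atoms of the other. Exactness then fixes the signs of their integrals. Total positivity makes the ratio of the two functions monotone, which contradicts those signs.

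### 4.2 Log-concave targets

**Theorem 4.** *Let $k$ be of class (E) or (M), and let $P^*$ be log-concave. For every $N\ge1$, there is exactly one stationary rule $P_N$ with $N$ atoms. Let $\boldsymbol x^*$ denote its ordered atoms. Then:*

1. *$P_N$ has positive weights, $\boldsymbol x^*$ is a global minimiser of $\bar F$, and $\nabla^2\bar F(\boldsymbol x^*)$ is positive definite.*
2. *Up to relabelling, every other stationary configuration contains a collision, represents $P_n$ for some $n<N$, and is not a local minimum.*

*Proof for class (E).* Let $P^*_t$ be the translate of $P^*$ by $t>0$. Log-concavity gives $P^*\preceq P^*_t$, and $P^*_t\ne P^*$. Hence, whenever $\boldsymbol y\le\boldsymbol x+t$, Prop. 3 and translation invariance give

$$
T(\boldsymbol y)<T_{P^*_t}(\boldsymbol x+t)=T(\boldsymbol x)+t.
$$

Take $t=\|\boldsymbol x-\boldsymbol y\|_\infty$, and then exchange $\boldsymbol x$ and $\boldsymbol y$. We obtain

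$$
\|T(\boldsymbol x)-T(\boldsymbol y)\|_\infty<\|\boldsymbol x-\boldsymbol y\|_\infty\qquad(\boldsymbol x\ne\boldsymbol y). \tag{3}
$$

Thus $T$ has at most one fixed point.

Next, $F$ attains its minimum over nonnegative rules with at most $N$ atoms. Indeed, $\kappa\ge0$ bounds the weights along a minimising sequence. Deleting atoms that tend to infinity does not increase $\|P\|^2$, and changes $\int V\,dP$ by $o(1)$.

Let $Q$ be such a minimiser, and choose $N$ distinct points $\boldsymbol x$ that include its atoms. Prop. 2 forces $Q=G_{\boldsymbol x}$. Hence $Q$ has $N$ atoms and $T(\boldsymbol x)=\boldsymbol x$. Prop. 2 also shows that every signed rule is matched or improved by a positive one, so $\boldsymbol x$ minimises $\bar F$ globally.

Finally, by (2) and Prop. 1(b), all particles of a stationary configuration lie at atoms of its rule. If that rule has $n<N$ atoms, it equals $P_n$, and some particle is redundant. Moving this particle to any nearby point $y$ lowers $\bar F$ by at least $\Delta(y)^2/\kappa(0)>0$.

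The Hessian is treated in App. B.2, and class (M) in App. B.3. ∎

The same argument gives an algorithm. Call a density $p$ *$\alpha$-strongly log-concave* if $e^{\alpha y^2/2}p(y)$ is log-concave, where $\alpha>0$.

**Theorem 5.** *Let $k$ be of class (E), and let $P^*$ be log-concave. For every $\boldsymbol x^0\in\mathcal C_N$, the iterates $\boldsymbol x^{j+1}=T(\boldsymbol x^j)$ converge to $\boldsymbol x^*$, and $\bar F(\boldsymbol x^j)$ is nonincreasing. If $k$ is Gaussian with bandwidth $\sigma$ and $P^*$ is $\alpha$-strongly log-concave, then*

$$
\|\boldsymbol x^j-\boldsymbol x^*\|_\infty\le(1+\alpha\sigma^2)^{-j}\,\|\boldsymbol x^0-\boldsymbol x^*\|_\infty .
$$

*Proof.* Monotonicity is Prop. 2. By (3), $\|\boldsymbol x^j-\boldsymbol x^*\|_\infty$ is nonincreasing and $T$ is continuous. Any limit point $\boldsymbol z$ therefore satisfies $\|T(\boldsymbol z)-\boldsymbol x^*\|_\infty=\|\boldsymbol z-\boldsymbol x^*\|_\infty$, so $\boldsymbol z=\boldsymbol x^*$.

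For the rate, fix $t>0$, put $s=t/(1+\alpha\sigma^2)$, and let $\mu\propto e^{\alpha sy}P^*$. Strong log-concavity gives $\mu\preceq P^*_s$. Since $(t-s)/\sigma^2=\alpha s$, the Gaussian kernel satisfies $S_{\boldsymbol x+t}=e^{\alpha sy}S_{\boldsymbol x+s}$. Consequently,

$$
T(\boldsymbol x+t)=T_\mu(\boldsymbol x+s)\le T_{P^*_s}(\boldsymbol x+s)=T(\boldsymbol x)+s.
$$

As $T$ preserves order, its Lipschitz constant is at most $s/t$. ∎

For a Gaussian target of variance $1/\alpha$, we have $\mu=P_s^*$, so this rate is attained for every $N$. Each step is a convex problem: $G_{\boldsymbol x}$ is the unique minimiser of $\int V\,dQ$ over nonnegative measures $Q$ that are exact on $S_{\boldsymbol x}$ (App. B.1). Numerical methods for Gauss rules are given by Ma et al. (1996).

### 4.3 Necessity of log-concavity

Exponential tilting preserves log-concavity, so Theorem 4 applies to every tilt of a log-concave target. Among continuous, compactly supported densities, this property characterises log-concavity.

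**Theorem 6.** *Let $p$ be a continuous, compactly supported density that is not log-concave. There is $\beta\in\mathbb R$ such that, for every $N$ and all sufficiently small Gaussian bandwidths, the objective $\bar F$ for the target proportional to $e^{\beta y}p(y)$ has a local minimum that is not global.*

## 5 Nonnegative variant

We now take $k(x,y)=e^{-(x-y)^2}$ and consider the unweighted particle flow of LKS,

$$
\dot x_i=-\Delta'(x_i),\qquad i=1,\dots,N, \tag{4}
$$

with the weights optimised over $[0,\infty)^N$ at each instant. By Prop. 2, this restriction does not change the optimal value. We assume that, for some $c>0$,

$$
xV'(x)\le-cV(x)\qquad\text{for all sufficiently large }|x|. \tag{5}
$$

This holds for compactly supported targets. It holds for log-concave targets because $V$ is then log-concave and integrable. It is also preserved under finite mixtures.

**Theorem 7.** *Assume (5), and start (4) from any $N$ distinct points. The solution exists for all time. Either the MMD tends to zero, or the trajectory is bounded and each of its limit points is stationary, with $N$ distinct particles and positive weights. In particular:*

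1. *If $P^*$ is log-concave, the flow converges to the global minimiser $\boldsymbol x^*$, up to relabelling.*
2. *If $P^*$ has at most $N$ atoms, the MMD tends to zero.*

*Proof sketch.* The maximum principle places all particles that remain bounded strictly inside the convex hull of the target's support. Far away, their repulsion is therefore weaker than the attraction of the target, and the innermost escaping particle must turn back. Collisions are repelling, so all $N$ particles remain in use.

## 6 Conclusion

**Summary.** For log-concave targets on the line, weighted MMD quantisation has a single local minimum at every particle budget and bandwidth. Total positivity makes the Gauss map preserve order, and log-concavity makes it shrink distances. For the Gaussian kernel, both this map and the particle flow find the optimum from any distinct initial locations.

**Limitations and future work.** Our arguments use the ordering of the line. They do not cover simplex weights, because the multiplier of the mass constraint adds a constant to the target density and so destroys log-concavity. Theorem 5 bounds the number of convex subproblems, and not the arithmetic cost of solving them. For Matérn kernels, we prove the landscape theorem only.

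**AI use statement.** This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

# Supplementary Materials

## A Background and preliminaries

### A.1 Total positivity

For lists $Z=(z_1,\dots,z_n)$ and $C=(c_1,\dots,c_n)$, each with distinct entries, define

$$
\Gamma(Z;C)=\frac{\det[k(z_i,c_j)]}{\prod_{i<j}(z_j-z_i)(c_j-c_i)} .
$$

This is symmetric within each list. For smooth $k$, it is a determinant of divided differences, so it extends continuously to repeated entries.

The kernel is *ETP* if $\Gamma>0$ for all lists. Equivalently, the determinants of sorted lists are positive when repeated entries are read as successive derivatives. The Gaussian kernel is ETP (Karlin, 1968).

Let $S(C)$ be the span of the functions $\partial_2^jk(\cdot,c)$, where $j$ is less than the multiplicity of $c$ in $C$. Write $\boldsymbol x^{(2)}$ for the list that repeats each entry of $\boldsymbol x$ twice, so that $S_{\boldsymbol x}=S(\boldsymbol x^{(2)})$. Put $\pi_Z(y)=\prod_{z\in Z}(y-z)$.

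We use four properties of ETP kernels. The first restates the nonvanishing of the determinants. For the others, it suffices to consider distinct entries and pass to the limit, using divided differences as a basis of $S(C)$.

**(A1)** A nonzero element of $S(C)$ has at most $|C|-1$ zeros, counted with multiplicity. No nonzero measure with at most $|C|$ atoms annihilates $S(C)$.

**(A2)** If $|Z|=|C|-1$, then $h_{Z,C}(y)=\pi_Z(y)\,\Gamma(Z,y;C)$ belongs to $S(C)$. This follows by expanding the determinant along the row of $y$.

**(A3)** If $|Z|=|C|-1$ and $C\le\tilde C$ coordinatewise, then $\Gamma(Z,y;\tilde C)/\Gamma(Z,y;C)$ is nondecreasing in $y$.

Indeed, change one entry $c$ to $\tilde c\ge c$ at a time, and let $C_0$ denote the other entries. For $y<z$, the Desnanot–Jacobi identity gives

$$
\begin{aligned}
&\Gamma(Z,y;C_0,c)\,\Gamma(Z,z;C_0,\tilde c)-\Gamma(Z,y;C_0,\tilde c)\,\Gamma(Z,z;C_0,c)\\
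&\qquad=(z-y)(\tilde c-c)\,\Gamma(Z;C_0)\,\Gamma(Z,y,z;C_0,c,\tilde c)\ \ge\ 0 .
\end{aligned}
$$

**(A4)** For $\boldsymbol x,\boldsymbol a\in\mathcal C_n$, the nonnegative function

$$
R(y,s)=\pi_{\boldsymbol x}(y)^2\,\pi_{\boldsymbol a}(s)^2\,
\frac{\Gamma(\boldsymbol x^{(2)},y;\boldsymbol a^{(2)},s)}{\Gamma(\boldsymbol x^{(2)};\boldsymbol a^{(2)})}
$$

satisfies $R(y,\cdot)-k(y,\cdot)\in S_{\boldsymbol x}$. This is the Schur complement formula for a bordered determinant.

### A.2 Generalised Gaussian quadrature

We use the following classical theorem (Karlin and Studden, 1966, Ch. II, §3). Let $u_1,\dots,u_{2N}$ be continuous on a compact interval, and suppose that every nontrivial linear combination has at most $2N-1$ zeros. Then each interior point of the cone

$$
\Big\{\Big(\int u_j\,dQ\Big)_{j=1}^{2N}:Q\ge0\Big\}
$$

is represented by a positive measure with exactly $N$ atoms.

## B Proofs

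### B.1 Structural properties

*Proof of Proposition 1.* (a) Fix a basis of $S_{\boldsymbol x}$, and consider the convex cone generated by the moment vectors of point masses on $\mathbb R$. The moment vector of $P^*$ is interior to this cone. Otherwise, separation would give a nonzero $h\in S_{\boldsymbol x}$ with $h\ge0$ and $\int h\,dP^*=0$. Such an $h$ has more than $N$ double zeros, contradicting (A1).

The moment vector is therefore interior to the cone generated by finitely many point masses. The theorem in App. A.2, applied on an interval containing these points, gives existence. Two exact rules with at most $N$ atoms differ by a measure with at most $2N$ atoms, so (A1) gives uniqueness.

(b) Let $\boldsymbol a$ be the atoms of $P$. Since $P\neq P^*$, (A1) shows that $P^*$ is not supported on $\boldsymbol a$. Exactness and (A4) give

$$
-\Delta(y)=\int R(y,s)\,d(P^*-P)(s)=\int R(y,s)\,dP^*(s). \tag{6}
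$$

This vanishes at the entries of $\boldsymbol x$ and is positive elsewhere. At an unrepeated entry $x_i$, divide by $(y-x_i)^2$ and apply Fatou's lemma to obtain $\Delta''(x_i)<0$.

Finally, let $Z$ be $\boldsymbol a^{(2)}$ with one copy of $a_i$ removed. The function $h_{Z,\boldsymbol x^{(2)}}$ vanishes on $\boldsymbol a$, and elsewhere has the strict sign of $y-a_i$. Its $P^*$-integral is zero by exactness, so $P^*$ has mass on both sides of $a_i$. ∎

To verify the convex formulation stated after Theorem 5, take $\boldsymbol a=T(\boldsymbol x)$. The function $\int R(y,\cdot)\,dP^*(y)$ differs from $V$ by an element of $S_{\boldsymbol x}$. It is nonnegative and vanishes exactly on $\boldsymbol a$. Hence $G_{\boldsymbol x}$ is the unique exact nonnegative measure minimising $\int V\,dQ$.

*Proof of Proposition 3.* Let $\boldsymbol a=T_\mu(\boldsymbol x)$ and $\tilde{\boldsymbol a}=T_{\tilde\mu}(\tilde{\boldsymbol x})$, with positive weights $w_j$ and $\tilde w_j$. Suppose $\tilde a_i\le a_i$ for some $i$. It suffices to show that $\tilde a_i=a_i$ and $\mu=\tilde\mu$.

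Put $\xi=a_i$, and consider the list of length $2N-1$

$$
Z=(a_1,a_1,\dots,a_{i-1},a_{i-1},\ \xi,\ \tilde a_{i+1},\tilde a_{i+1},\dots,\tilde a_N,\tilde a_N).
$$

Define $h=h_{Z,\boldsymbol x^{(2)}}$ and $\tilde h=h_{Z,\tilde{\boldsymbol x}^{(2)}}$. Both vanish on $Z$, and elsewhere have the strict sign of $y-\xi$. By (A3), $\tilde h=\lambda h$ for a positive nondecreasing function $\lambda$. Exactness gives

$$
\int h\,d\mu=\sum_{j>i}w_jh(a_j)\ge0,\qquad
\int\tilde h\,d\tilde\mu=\sum_{j\le i}\tilde w_j\tilde h(\tilde a_j)\le0. \tag{7}
$$

Let $q_-$ and $q_+$ be the integrals of $|h|\,p$ over $(-\infty,\xi)$ and $(\xi,\infty)$. Define $\tilde q_\pm$ in the same way from $|\tilde h|\,\tilde p$. By (7), $q_+\ge q_-$ and $\tilde q_-\ge\tilde q_+$. In particular, $q_+>0$ and $\tilde q_->0$.

For $y<\xi<z$, we have

$$
\lambda(z)\tilde p(z)p(y)\ \ge\ \lambda(y)\tilde p(z)p(y)\ \ge\ \lambda(y)\tilde p(y)p(z). \tag{8}
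$$

Multiplying by $|h(y)h(z)|$ and integrating gives the first inequality in the chain

$$
\tilde q_-q_+\le\tilde q_+q_-\le\tilde q_+q_+\le\tilde q_-q_+ .
$$

Thus equality holds throughout.

In particular, $\tilde q_+=\tilde q_-$, so (7) shows that $\tilde h$ vanishes at $\tilde a_1,\dots,\tilde a_i$. If $\tilde a_i<\xi$, these $i$ distinct points would all belong to $\{a_1,\dots,a_{i-1}\}$, which is impossible. Hence $\tilde a_i=a_i$.

Equality also holds almost everywhere in (8), so $\tilde p(z)p(y)=\tilde p(y)p(z)$ for almost all $y<\xi<z$. Note that $\mu(\xi,\infty)>0$ and $\tilde\mu(-\infty,\xi)>0$. Integrating in $z$ gives $\tilde p=cp$ on $(-\infty,\xi)$ for some $c>0$. Integrating in $y$ then gives $\tilde p=cp$ on $(\xi,\infty)$. Therefore $\mu=\tilde\mu$. ∎

### B.2 The Hessian

Let $P^*$ be log-concave, and let $k$ belong to either class. Its density is $p=e^{-U}$ on an open interval $I=(l,r)$ and zero outside, with $U$ convex. Consider a stationary rule with atoms $x_1<\dots<x_n$ and weights $w_i$.

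Let $e(y)$ be the vector with entries $k(y,x_1),\partial_2k(y,x_1),\dots,k(y,x_n),\partial_2k(y,x_n)$. Let $K$ be the positive definite Gram matrix of these functions in the RKHS. Define

$$
h_i=(K^{-1}e)_{2i},\qquad B_{ij}=(K^{-1})_{2i,2j},\qquad d_j=-\Delta''(x_j).
$$

Then $h_i\in S_{\boldsymbol x}$, $h_i(x_j)=0$ and $h_i'(x_j)=\delta_{ij}$. Exactness gives $\int h_i\,dP^*=0$.

Put $W=\operatorname{diag}(w_i)$ and $D=\operatorname{diag}(d_i)$. Half the second variation of $F$, in a weight direction $\mathbf u$ and a location direction $\mathbf v$, is

$$
\Big\|\sum_i\big(u_ik(\cdot,x_i)+w_iv_i\,\partial_2k(\cdot,x_i)\big)\Big\|_{\mathcal H_k}^2-\sum_iw_id_iv_i^2 .
$$

Minimising over $\mathbf u$ gives $\frac12\nabla^2\bar F=WB^{-1}W-WD$. Since $WB^{-1}W$ is positive definite, the Hessian is positive definite whenever

$$
J=(WB^{-1}W)^{-1}WD=W^{-1}BD
$$

has spectral radius less than one.

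We compute the row sums of $J$. Translation invariance gives $\partial_1k=-\partial_2k$. Together with $\Delta'(x_j)=0$, this yields $\int h_i'\,d(P-P^*)=\sum_jB_{ij}d_j$. Hence

$$
w_i-\sum_jB_{ij}d_j=\eta_i,\qquad\text{where }\eta_i=\int h_i'\,dP^*. \tag{9}
$$

If $x_i\in I$, let $c_i$ be a subgradient of $U$ at $x_i$. Integration by parts and $\int h_i\,dP^*=0$ give

$$
\eta_i=\int_Ih_i\,(U'-c_i)\,p\,dy+h_i(r)p(r-)-h_i(l)p(l+), \tag{10}
$$

where terms at infinite endpoints are zero.

Now let $k$ be of class (E). Prop. 1 gives $x_i\in I$, $w_i>0$ and $d_i>0$. Each $B_{ij}$ is positive, because it is a ratio of two positive confluent determinants with cofactor sign $(-1)^{2i+2j}$. By (A2), $h_i$ has the strict sign of $y-x_i$ away from the atoms.

All three terms in (10) are therefore nonnegative. If the first vanishes, $U$ is affine on $I$. Then $I$ has a finite endpoint at which $p$ has a positive limit, so a boundary term is positive. Thus $\eta_i>0$. By (9), $J$ is nonnegative with all row sums below one, and the Hessian is positive definite. ∎

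### B.3 Matérn kernels

*Proof of Theorem 4 for class (M).* We show that every stationary rule is a strict local minimum, and then compare with a nearby ETP kernel.

The function $\kappa$ is proportional to an $m$-fold convolution of $e^{-|t|}$, so its determinants at sorted points are nonnegative (Karlin, 1968). Let $g_\varepsilon$ be the centred Gaussian density of variance $\varepsilon$, and put $\kappa_\varepsilon=g_\varepsilon*\kappa*g_\varepsilon$.

The kernel $\kappa_\varepsilon$ is of class (E). Indeed, the Cauchy–Binet formula expresses each of its confluent determinants as an integral of two positive Gaussian determinants against $\det[\kappa(u_i-v_j)]$. The latter is nonnegative, and is positive near $\mathbf u=\mathbf v$. Moreover, $\kappa_\varepsilon\to\kappa$ uniformly together with its first two derivatives.

Fix a stationary rule for $\kappa$, and retain the notation of App. B.2. Define

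$$
R(y,s)=k(y,s)-e(y)^\top K^{-1}e(s).
$$

Formula (6) holds by exactness. Since $\hat\kappa>0$, we have $R(y,y)>0$ whenever $y$ is not an atom.

For $i<n$, define $\hat h_i$ in the same way as $h_i$, but omit the basis function $\partial_2k(\cdot,x_{i+1})$ and the derivative condition at $x_{i+1}$. We claim that:

- (i) $R\ge0$, $B_{ij}\ge0$ and $(y-x_i)h_i(y)\ge0$;
- (ii) $\hat h_i\le0$ on $(x_{i+1},\infty)$;
- (iii) $h_n(y)R(b,b)\le h_n(b)R(y,b)$ whenever $x_n<b<y$.

These statements involve only the kernel and the locations, so it suffices to prove them for $\kappa_\varepsilon$. For that kernel, (i) and (ii) follow from (A2), (A4) and the cofactor formula. For (iii), the functions $h_n$ and $R(\cdot,b)$ belong to $S(\boldsymbol x^{(2)},b)$ and have $2n-1$ common zeros, counted with multiplicity. By (A1), their ratio $h_n/R(\cdot,b)$ is injective on $(x_n,\infty)$. It tends to $+\infty$ at $x_n$, so it is decreasing.

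Call the $n+1$ open intervals cut out by the atoms *cells*. Away from zero, $\kappa$ solves $(1-\partial^2)^m\kappa=0$. A nonzero solution of this equation has at most $2m-1$ zeros, counted with multiplicity. Hence $h_i$ has only finitely many zeros in the two cells adjacent to $x_i$. Likewise, $R(y,\cdot)$ has only finitely many zeros in the cell containing $y$. We also use that $\kappa\in C^{2m-2}$, while $\kappa^{(2m-1)}$ jumps at zero.

*Step 1: the atoms lie in $I$, and $\Delta<0$ elsewhere on $\mathbb R$.* Suppose $x_i$ is the first atom with $x_i\ge r$. Its left cell meets $I$, so (i) gives $\int h_i\,dP^*<0$, a contradiction. The left endpoint is symmetric. Thus every cell meets $I$, and (6) gives $\Delta<0$ away from the atoms.

*Step 2: $d_j>0$.* The function

$$
\rho_j(s)=\lim_{y\downarrow x_j}\frac{2R(y,s)}{(y-x_j)^2}
$$

is nonnegative, and equals $\kappa''(x_j-s)$ minus an element of $S_{\boldsymbol x}\subset C^{2m-3}$. It is continuous, but not $C^{2m-3}$ at $x_j$, so it does not vanish identically near $x_j\in I$. Fatou's lemma and (6) give $d_j\ge\int\rho_j\,dP^*>0$.

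*Step 3: $B_{i,i+1}>0$.* Otherwise $h_i=\hat h_i$. By (i) and (ii), this function vanishes on $(x_{i+1},\infty)$. It is also $C^{2m-2}$ near $x_{i+1}$. Its restriction to $[x_i,x_{i+1}]$ therefore has a zero of order $2m-1$ at the right endpoint and another zero at the left. It must vanish identically, contradicting $h_i'(x_i)=1$.

*Step 4: the Hessian is positive definite.* By (i) and (10), all $\eta_i$ are nonnegative. Suppose they all vanish. Then $U$ is affine on the part of $I$ in each pair of adjacent cells, and hence on $I$. After a reflection if necessary, $r$ is finite and $p(r-)>0$. Now $\eta_n=0$ gives $h_n(r)=0$. By (i) and (iii), $h_n$ vanishes on $(r,\infty)$, which is impossible.

By (9), the weights are therefore positive, and the row sums of $J$ are at most one, with at least one strictly smaller. Steps 2 and 3 show that the nonnegative matrix $J$ is irreducible. The Perron–Frobenius theorem gives spectral radius less than one.

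*Step 5: conclusion.* As in the proof for class (E), a minimiser over nonnegative rules with at most $N$ atoms exists. It is nonzero and stationary. It has exactly $N$ atoms, since otherwise Step 1 would let us improve it by adding one. Call its ordered atoms $\boldsymbol x^*$.

The objectives $\bar F_\varepsilon$ for $\kappa_\varepsilon$ converge to $\bar F$ locally uniformly on distinct configurations. By Step 4, every ordered stationary configuration with distinct particles is thus a limit of local minima of $\bar F_\varepsilon$. Each $\bar F_\varepsilon$ has only one ordered local minimum $\boldsymbol x^*_\varepsilon$. This proves uniqueness, and shows that $\boldsymbol x^*_\varepsilon\to\boldsymbol x^*$.

For any distinct configuration $\boldsymbol x$,

$$
\bar F(\boldsymbol x)=\lim_{\varepsilon\to0}\bar F_\varepsilon(\boldsymbol x)\ge\lim_{\varepsilon\to0}\bar F_\varepsilon(\boldsymbol x^*_\varepsilon)=\bar F(\boldsymbol x^*).
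$$

A configuration with collisions is no better than a distinct one containing its locations, so $\boldsymbol x^*$ is globally optimal. Part 2 of the theorem follows from Step 1, as for class (E). ∎

### B.4 Necessity of log-concavity

*Proof of Theorem 6.* Choose $a<c$ and $b=\theta a+(1-\theta)c$, with $0<\theta<1$, such that $p(b)<p(a)^\theta p(c)^{1-\theta}$. A suitable tilted density $q$ satisfies $q(a)=q(c)>q(b)$.

Let $M_-$ and $M_+$ be the maxima of $q$ on $(-\infty,b]$ and $[b,\infty)$. If they are equal, a small further tilt separates them. After a reflection if necessary, we may assume that

$$
q(b)<M_-<M_+ .
$$

Let $z_\sigma=\sqrt{2\pi}\,\sigma$. Then $V/z_\sigma\to q$ uniformly as $\sigma\to0$. Every nonnegative rule $P=\sum_iw_i\delta_{x_i}$ satisfies

$$
F(P)-F(0)\ge\sum_i\big(w_i^2-2w_iV(x_i)\big)\ge-\sum_iV(x_i)^2. \tag{11}
$$

For fixed distinct locations and $w_i=V(x_i)$, the two outer expressions differ by $o(z_\sigma^2)$.

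Choose $A$ to the left of the support of $q$, and minimise $F$ over nonnegative rules with at most $N$ atoms in $[A,b]$. The minimum is attained. By (11), and by testing distinct points near a maximiser of $q$ on $[A,b]$, its value is

$$
F(0)-z_\sigma^2\big(NM_-^2+o(1)\big).
$$

For small $\sigma$, (11) then forces a minimiser to have exactly $N$ atoms, none at $A$ or $b$. It is therefore an unconstrained local minimum in the weights and locations. The optimal weights depend continuously on distinct locations, so its atoms form a local minimum of $\bar F$.

Placing the particles near the higher peak gives the smaller value $F(0)-z_\sigma^2(NM_+^2+o(1))$. ∎

### B.5 Nonnegative variant

*Proof of Theorem 7.* Let $Q_{\boldsymbol x}$ be the optimal nonnegative rule on $\boldsymbol x$, and put $F_+(\boldsymbol x)=F(Q_{\boldsymbol x})$. The optimality conditions give

$$
\Delta(x_i)\ge0,\qquad w_i\Delta(x_i)=0,\qquad 0\le w_i\le V(x_i)\le1. \tag{12}
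$$

At distinct locations, the weight problem is strongly convex. Hence the weights are locally Lipschitz in $\boldsymbol x$, and $\partial_iF_+=2w_i\Delta'(x_i)$.

Label the particles in increasing order. By (12), each derivative of $\Delta$ is uniformly bounded. Each gap $\gamma_i=x_{i+1}-x_i$ satisfies

$$
\dot\gamma_i=-\Delta''(\zeta)\,\gamma_i\qquad\text{for some }\zeta\in(x_i,x_{i+1}). \tag{13}
$$

The solution therefore exists for all time, with bounded speeds and distinct particles. Writing $Q_t=Q_{\boldsymbol x(t)}$, we have

$$
\frac{d}{dt}F(Q_t)=-2\int(\Delta')^2\,dQ_t. \tag{14}
$$

*Step 1: limit rules are stationary.* Since $V$ vanishes at infinity, the rules $\sum_{i\le N}w_i\delta_{x_i}$ with $0\le w_i\le V(x_i)$ form a weakly compact set. On this set, weak convergence is equivalent to MMD convergence, and it implies uniform convergence of $\Delta$ and its derivatives.

The map $\boldsymbol x\mapsto Q_{\boldsymbol x}$ is uniformly continuous. To see this, move the atoms of $Q_{\boldsymbol x}$ to $\boldsymbol y$, obtaining a rule $Q$ with $\|Q-Q_{\boldsymbol x}\|=O(\|\boldsymbol x-\boldsymbol y\|_\infty)$. This shows that $F_+$ is Lipschitz. The projection inequality then gives

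$$
\|Q-Q_{\boldsymbol y}\|^2\le F(Q)-F_+(\boldsymbol y)=O(\|\boldsymbol x-\boldsymbol y\|_\infty).
$$

The right side of (14) is thus uniformly continuous and integrable in time, so it tends to zero. Also, $\int\Delta^2\,dQ_t=0$. Every limit rule consequently has $\Delta=\Delta'=0$ at its atoms. It is nonzero because $F(Q_0)<F(0)$, so it is stationary.

Assume from now on that $\lim F(Q_t)>0$. Then Prop. 1(b) applies to every limit rule. Together with (12), it gives the following property.

> (∗) If $t_n\to\infty$, $Q_{t_n}\to Q_\infty$ and $x_i(t_n)\to z\in\mathbb R$, then $z$ is an atom of $Q_\infty$. The limiting witness has $\Delta''(z)<0$, and $P^*$ has mass on both sides of $z$.

*Step 2: no particle escapes.* Suppose some particle is unbounded above, and let $i$ be the smallest such index. For large $n$, let $t_n$ be the first time at which $x_i=n$. Then $t_n\to\infty$ and $\dot x_i(t_n)\ge0$.

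Pass to a subsequence along which $Q_{t_n}$ converges and each $x_j(t_n)$ with $j<i$ converges in $[-\infty,\infty)$. By (∗), there are $b<b_1<b_2$ such that $P^*([b_1,b_2])>0$ and, eventually, $x_j(t_n)\le b$ for all $j<i$.

Particles with $j>i$ push $x_i$ to the left. Hence, by (5) and (12), for large $n$,

$$
\begin{aligned}
\dot x_i(t_n)&\le V'(n)+2N(n-b)e^{-(n-b)^2}\\
&\le-\frac cn\,P^*([b_1,b_2])\,e^{-(n-b_1)^2}+2N(n-b)e^{-(n-b)^2}<0.
\end{aligned}
$$

This is a contradiction. Boundedness below is symmetric.

*Step 3: no gap closes.* Suppose $\inf_t\gamma_i(t)=0$. For large $n$, let $t_n$ be the first time at which $\gamma_i=1/n$. Then $t_n\to\infty$ and $\dot\gamma_i(t_n)\le0$. Along a subsequence, $Q_{t_n}$ converges and both particles tend to the same point. By (∗) and (13), $\dot\gamma_i(t_n)>0$ for large $n$, again a contradiction.

Every limit point $\boldsymbol z$ of the trajectory therefore has $N$ distinct entries. By (∗), these are the atoms of a stationary rule $Q_\infty$ with positive weights.

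If $P^*$ is log-concave, then $F(Q_t)\ge F(P_N)>0$, and Theorem 4 gives $\boldsymbol z=\boldsymbol x^*$. If $P^*$ has at most $N$ atoms, then $Q_\infty-P^*$ has at most $2N$ atoms and annihilates $S_{\boldsymbol z}$. It vanishes by (A1), contradicting $\lim F(Q_t)>0$. ∎
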